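# A Counting Proof That Queries Are of Limited Use in On-line Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Auer and Long, which bounds the optimal number of mistakes of an on-line learner without queries in terms of the optimal number $M$ of mistakes plus yes-no queries. Our learner holds an unweighted vote among the $2^M$ bit strings of length $M$. Each mistake deletes a share of the strings, and one explicit string is never deleted. The resulting bound is slightly stronger than the original, and is exact when there are at least $2^M$ labels. We then show that the same argument, with volume in place of cardinality, gives the refinement of the theorem to unequal costs.

**Keywords:** Mistake bounds, Learning with queries, Halving algorithm, Encoding arguments.

## 1. Introduction

This paper gives a simpler proof of the theorem that queries are of limited use to an on-line learner, due to Auer and Long [2, Theorem 4]. All learners are deterministic, and running time is not considered. The theorem grew out of a question about membership queries, which we recall first.

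### 1.1. Membership queries

In the mistake-bound model [1, 9], a function $f$ is hidden in a known class $F\subseteq\{0,1\}^X$. The learner repeatedly sees a point, guesses the value of $f$ there, and is told the value. Let $\mathrm{opt}_{\rm stand}(F)$ be the best achievable bound on the number of wrong guesses. If the learner may also ask for values of $f$ at points of its choice, let $\mathrm{opt}_{\rm memb}(F)$ be the best bound on wrong guesses plus queries. Answering a question of Maass and Turán [12], Auer and Long proved that

$$\mathrm{opt}_{\rm stand}(F)\le \frac{\mathrm{opt}_{\rm memb}(F)}{\log_2(4/3)}. \tag{1}$$

### 1.2. Arbitrary yes-no questions

Their main theorem concerns more general models, called MB and MBQ. These have $k\ge2$ labels, feedback that rules out only one label per trial, and, in the MBQ model, arbitrary yes-no questions. The theorem says that a learner with at most $M$ mistakes plus queries can be replaced by one with no queries and at most $1.39k(M+2)$ mistakes. Its sharper form is restated below as Theorem 2.

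Our proof rests on one observation. A run of the querying learner can be recorded in $M$ bits, one for each query and one for each mistake. Only the bits for the queries are needed to replay the run, so *the bits for the mistakes can be chosen freely*. We let every candidate record vote for a pair, consisting of its prediction and its next unread bit. If the winning pair has a mistaken prediction, we delete all of its voters. The free bits allow one correct record to escape every deletion.

### 1.3. Related results and outline

The proof in [2] builds on the weighted majority algorithm of Littlestone and Warmuth [10]. It maintains a growing family of weighted copies of the querying learner, splits a copy at each query, and follows the weight of a distinguished copy. It then derives a multiplicative and an additive estimate for the weight lost on a mistake, and applies them in two stages. Later work on related feedback models also splits and weights copies [6, 7, 8, 11]. We know of no other proof of the theorem itself.

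In the proof given here, the voters are fixed in advance and are only ever deleted. The number of strings with a given prefix plays the part of a weight, but it never has to be computed. The only estimate is the pigeonhole principle. The additive estimate of [2] reduces to the fact that a nonempty set has at least one element, and this is also why the bound improves.

Several ingredients are old. Voting and deleting is the halving algorithm [3, 9], whose plurality version is standard (see, e.g., [6]). Simulating all possible answers, and counting the last mistakes one at a time, come from [2]. Experts that run a fixed learner on guessed information are used by Ben-David, Pál and Shalev-Shwartz [4]. Closest in spirit is the work of Cesa-Bianchi, Freund, Helmbold and Warmuth [5], who expand fallible experts into variants of which one is consistent. Their variants specify the trials on which an expert errs, which leads to binomial weights. The step we believe to be new is the vote on the next unread bit, which lets one bit pay for a mistake no matter when it occurs.

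Section 2 proves the main theorem. Section 3 obtains (1) and the version with unequal costs. No proof below relies on a cited result.

## 2. The MB and MBQ models

### 2.1. Definitions

The models are those of [2]. Fix a set $X$, a finite set $Y$ with $k=|Y|\ge2$ (see Note 1), and a set $\mathcal L\subseteq(X\times Y)^*$ known to the learner. A target $\sigma=\langle(x_t,y_t)\rangle_t\in\mathcal L$ is hidden. On trial $t$, the learner

- sees $x_t$,
- predicts a label $\hat y_t\in Y$,
- gets a response $\overline y_t\in Y$, which may be any label other than $y_t$.

The trial is a *mistake* if $\hat y_t=\overline y_t$. Between trials, the learner may ask whether $\sigma\in\mathcal L'$, for sets $\mathcal L'\subseteq\mathcal L$ of its choice. We write the answers YES and NO as 1 and 0.

The *cost* of a run is its number of mistakes plus its number of queries. A learner is judged by its largest cost over all targets and all permitted response sequences. The least such value is $\mathrm{opt}_{\rm MBQ}(\mathcal L)$, and the least among learners that ask no queries is $\mathrm{opt}_{\rm MB}(\mathcal L)$. We assume that $\mathrm{opt}_{\rm MBQ}(\mathcal L)$ is finite, since otherwise there is nothing to prove.

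### 2.2. Upper bounds

**Theorem 1.** *Choose $X$, $Y$ and $\mathcal L$ as above. Let $M=\mathrm{opt}_{\rm MBQ}(\mathcal L)$ and $\lambda=\log_2\frac{2k}{2k-1}$. Then for every integer $n$ with $1\le n\le 2^M$,*

$$\mathrm{opt}_{\rm MB}(\mathcal L)\le n-1+\frac{M-\log_2 n}{\lambda}.$$

The theorem of Auer and Long follows by choosing $n$.

**Theorem 2** ([2, Theorem 4]). *With the same notation,*

$$
\mathrm{opt}_{\rm MB}(\mathcal L)\;\le\;
\left\{\begin{array}{ll}
2k-1+\dfrac{M-\log_2k}{\lambda}&\text{if }k\le2^M\\[2mm]
2^{M+1}&\text{otherwise}
\end{array}\right\}
\;\le\;1.39\,k\,(M+2).
$$

**Proof:** Take $n=\min\{k,2^M\}$ in Theorem 1. This gives the first inequality, with $k-1$ in place of $2k-1$ and $2^M-1$ in place of $2^{M+1}$. Since $-\ln(1-x)\ge x$, we have $1/\lambda\le 2k\ln2<1.39k$. So in both cases the middle expression is at most $2k+1.39kM$, which gives the second inequality. □

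**Proof of Theorem 1:** Let $A$ be a learner whose cost is always at most $M$. We may assume that, even when given false answers, $A$ keeps making predictions and asks at most $M$ queries. Indeed, if it would be undefined or would exceed $M$ queries, let it stop asking and predict a fixed label from then on.

A *tape* is a string of $M$ bits followed by infinitely many zeros, so there are $2^M$ tapes. For a tape $s$, let $A_s$ run $A$ on the actual instances and responses, reading the next bit of $s$ at each of its queries and after each of its mistakes. A bit read at a query is used as the answer. A bit read after a mistake is ignored. The *vote* of $s$ on a trial is the pair

$$(\text{the prediction of }A_s,\ \text{the first bit of }s\text{ still unread when it predicts})\in Y\times\{0,1\}.$$

Our learner $B$ asks no queries. It keeps a set $S$, which at first contains all tapes. On trial $t$:

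1. It finds a most common vote $(\hat y_t,b_t)$ among the tapes in $S$, and predicts $\hat y_t$.
2. It receives $\overline y_t$, and deletes from $S$ the tapes that voted $(\overline y_t,b_t)$.

Fix a target and a complete run of $B$. This fixes every $x_t$, $\overline y_t$ and $b_t$.

*Some tape is never deleted.* Run $A$ on the same instances and responses, with truthful answers. As the run proceeds, write down the answer at each query, and write $1-b_t$ when $A$ makes a mistake on trial $t$. At most $M$ bits are written, so padding with zeros gives a tape $s^*$. Step by step, $A_{s^*}$ repeats the truthful run, reading each bit at the event for which it was written. If it predicts $\overline y_t$ on trial $t$, then it makes a mistake, so its first unread bit is $1-b_t$. Thus $s^*$ never votes $(\overline y_t,b_t)$.

*Each mistake deletes many tapes.* When $B$ makes a mistake, $\overline y_t=\hat y_t$, so it deletes the tapes that cast the most common of the $2k$ possible votes. These form at least a $1/(2k)$ fraction of the nonempty set $S$.

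Suppose $B$ makes $m$ mistakes. If $m<n$, the bound holds. Otherwise, consider $S$ just after mistake number $m-n+1$. It contains $s^*$, and at least one further tape for each of the $n-1$ mistakes to come. Hence

$$n\;\le\;|S|\;\le\;2^M\Bigl(1-\frac1{2k}\Bigr)^{m-n+1}.$$

Taking logarithms gives $\log_2n\le M-\lambda(m-n+1)$, as required. □

For an example, let $Y=\{0,1\}$, and let $\mathcal L$ consist of the sequences whose labels are constant with at most one exception. Let $A$ ask whether at most one label is 0, and then predict the answer on every trial. Its cost is at most 2, so the tapes are 00, 01, 10 and 11. The table shows the votes in one run of $B$ on the labels $1,0,1$.

| $t$ | 00 | 01 | 10 | 11 | $(\hat y_t,b_t)$ | $\overline y_t$ | deleted |
|---|---|---|---|---|---|---|---|
| 1 | (0,0) | (0,1) | (1,0) | (1,1) | (0,0) | 0 | 00 |
| 2 | | (0,0) | (1,0) | (1,1) | (1,1) | 1 | 11 |
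| 3 | | (0,0) | (1,0) | | (0,0) | 0 | 01 |

The survivor is 10. Its first bit is the true answer, and its second bit is $1-b_2$, written for the mistake that $A$ makes on trial 2.

### 2.3. A lower bound

The bound $2^M-1$ meets a lower bound from [2, Theorem 6], so it is exact when $k\ge2^M$. We recall the argument.

Let $\mathcal L$ consist of the sequences with a constant label, drawn from a fixed set of $2^M$ labels. Then $M$ queries identify the label, after which no mistakes are needed. Against a learner without queries, respond $\overline y_t=\hat y_t$ for $2^M-1$ trials. One of the $2^M$ labels was never predicted, so all these responses are permitted for some target.

## 3. Applications of the method

### 3.1. Membership queries

**Theorem 3** ([2, Theorem 1]). *Inequality (1) holds for every $F\subseteq\{0,1\}^X$.*

**Proof:** The proof of Theorem 1 uses nothing about the queries except that their answers are bits. It therefore applies to a learner with membership queries, with $M=\mathrm{opt}_{\rm memb}(F)$, responses $\overline y_t=1-f(x_t)$, and truthful answers supplied by the hidden function $f$. Take $k=2$ and $n=1$. □

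### 3.2. Unequal costs

Auer and Long derive their main theorem from a version in which YES answers, NO answers and mistakes have different costs. The following statement implies that version [2, Theorem 5], which has $2^M/\delta$ in the first bound and $1+(k-1)/\delta$ in place of the ceiling in the second.

**Theorem 4.** *Choose $\alpha,\beta,\gamma\in(0,1)$ with $\alpha+\beta=1$, and let $\delta=1-\gamma$. Charge $\log_2\frac1\alpha$ for a YES answer, $\log_2\frac1\beta$ for a NO answer, and $\log_2\frac1\gamma$ for a mistake. If some learner $A$ for $\mathcal L$ always has total cost at most $M$, then $\mathrm{opt}_{\rm MB}(\mathcal L)\le(2^M-1)/\delta$. If also $k\le 2^M$, then*

$$\mathrm{opt}_{\rm MB}(\mathcal L)\le\Bigl\lceil\frac{k-1}{\delta}\Bigr\rceil+\frac{M-\log_2k}{\log_2\frac{k}{k-\delta}}.$$

**Proof:** The three costs are positive, so some integer $N\ge1$ bounds the number of queries plus mistakes in every truthful run of $A$. As before, assume that $A$ keeps predicting and asks at most $N$ queries, whatever it is told.

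A tape is now a point of $[0,1)^N$ followed by zeros. Again $A_s$ reads one entry per query or mistake. An entry read at a query means YES if it is less than $\alpha$, and NO otherwise. We view $[0,1)$ as a circle. All sets of tapes below are finite unions of boxes, so they have volumes.

The set $S$ starts as the whole cube. On trial $t$, let $S_y$ be the set of tapes $s\in S$ for which $A_s$ predicts $y$. The learner $B$ acts as follows.

1. It predicts a label $\hat y_t$ for which $S_{\hat y_t}$ has the largest volume.
2. It picks an arc $I_t$ of length $\delta$ that contains the first unread entry of at least a $\delta$ fraction, by volume, of the tapes in $S_{\hat y_t}$. Such an arc exists because a uniformly random arc contains each point with probability $\delta$.
3. It receives $\overline y_t$, and deletes the tapes in $S_{\overline y_t}$ whose first unread entry, at the time of the prediction, was in $I_t$.

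Fix a target and a run of $B$, and consider the truthful run of $A$ on the same instances and responses. List its queries and mistakes in order. For the $i$th of these events, require that

- $s_i\in[0,\alpha)$ if it is a query answered YES,
- $s_i\in[\alpha,1)$ if it is a query answered NO,
- $s_i\notin I_t$ if it is a mistake on trial $t$.

These conditions allow sets of lengths $\alpha$, $\beta$ and $\gamma$. So the tapes satisfying all of them form a set $R$ of volume $2^{-c}\ge2^{-M}$, where $c$ is the cost of the truthful run. As before, every tape in $R$ repeats that run and is never deleted.

All tapes in $R$ predict alike, so $S_{\hat y_t}$ has volume at least $\max\{\mathrm{vol}(S)/k,\,2^{-M}\}$. A mistake of $B$ deletes at least $\delta$ times this volume. Suppose $B$ makes $m$ mistakes. For an integer $0\le j\le m$, bounding the volume of $S$ after $m-j$ of them gives

$$(1+j\delta)\,2^{-M}\le(1-\delta/k)^{m-j}.$$

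Taking $j=m$ gives the first bound. For the second, let $j=\lceil(k-1)/\delta\rceil$. If $m<j$, the bound holds. Otherwise, use $1+j\delta\ge k$ and take logarithms. □

## 4. Conclusions and future directions

The theorem of Auer and Long follows from the halving algorithm, run on $2^M$ voters with $2k$ possible votes. In particular, the constant $\log_2(4/3)$ in (1) arises because a mistake deletes the largest of four classes of tapes.

Our learner simulates all $2^M$ tapes, so the question in [2] of finding a more efficient simulation is not addressed here. It would also be interesting to determine the exact worst case of $\mathrm{opt}_{\rm MB}$ when $k<2^M$.

## Notes

1. The label set is finite in [2, Table 1]. For infinite $Y$, only the bounds $2^M-1$ and $(2^M-1)/\delta$ have content. They still hold: only finitely many labels receive votes on a trial, and each mistake still deletes at least one tape, or volume at least $\delta2^{-M}$, respectively.

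## References

1. D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.
2. P. Auer and P.M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36(3):147–181, 1999.
3. J.M. Barzdin and R.V. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13:1224–1228, 1972.
4. S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *Proceedings of the 22nd Conference on Learning Theory*, 2009.
5. N. Cesa-Bianchi, Y. Freund, D.P. Helmbold, and M.K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25:71–110, 1996.
6. R. Feng, J. Geneson, A. Lee, and E. Slettnes. Sharp bounds on the price of bandit feedback for several models of mistake-bounded online learning. *Theoretical Computer Science*, 2023. arXiv:2209.01366.
7. Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. *Advances in Neural Information Processing Systems*, 2024. arXiv:2402.07453.
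8. J. Geneson and L. Tang. Bounds on the price of feedback for mistake-bounded online learning. arXiv:2401.05794, 2024.
9. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.
10. N. Littlestone and M.K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.
11. P.M. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. *Theoretical Computer Science*, 808:159–163, 2020.
12. W. Maass and G. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9:107–145, 1992.
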